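# Rolling Dice with Rational Occupation Invariants: A Linear Lower Bound and How Unreachable States Evade It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haase et al. certify the output distribution of a probabilistic loop by an occupation invariant of finite mass with a rational generating function. For their main case study, the Fast Dice Roller, they use a separate invariant for each number $N$ of sides. We ask how many coins a sampler must flip if one invariant is to cover all $N$.

For loops that terminate almost surely from every state, the cost is exponential in the entropy. For every rational prior on $N$ with full support, the expected number of flips is $\Omega(N)$ on a set of inputs with bounded gaps. This is tight if coin biases may depend on the state.

Without the termination assumption, the extra cost disappears. We compile every logarithmic-space sampler tree of polynomial width, for distributions with Presburger-definable weights, into a fair-coin loop in the fragment of Haase et al. The loop flips exactly the same coins as the tree and has a rational invariant for a size-biased geometric prior. In particular, one certified loop attains the Knuth–Yao optimum for every $N$. Its invariant necessarily puts mass on unreachable states that never terminate.

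## 1 Introduction

*Samplers* are probabilistic programs that turn coin flips into draws from a prescribed distribution. They are short, their output must be exactly right, and they are tuned to use few flips. This makes them a natural test for exact verification methods.

**Occupation Invariants as Certificates.** The *occupation measure* of a loop records the expected number of visits to each state. It is the least solution of

$$I \;=\; g + T(I), \tag{$\dagger$}$$

where $g$ is the prior and $T$ performs one guarded iteration [2]. Haase et al. [1] show that every nonnegative solution of finite mass yields the exact output distribution. They search for solutions whose generating function (GF) is rational. We call such a solution a *certificate*.

**One Certificate for All Dice?** Lumbroso's Fast Dice Roller (FDR) [4] rolls an $N$-sided die with at most $\log_2 N+2$ fair flips on average, and attains the optimum of Knuth and Yao [5]. In [1] it receives one invariant for each constant $N$, and this infinite family is verified by hand.

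In principle the method offers more. Make $N$ a read-only variable with prior $N2^{-N}$. A correct roller then puts mass $2^{-N}$ on every pair $(N,c)$ with $c<N$, and this measure has a rational GF. A single certificate would prove correctness for all $N$. Since failure could be an accident of the program text, we quantify over all programs.

> **Problem statement:** How many coin flips does a loop need to roll an $N$-sided die, if it must have one certificate that covers every $N$?

**Rational Growth Has No Logarithms.** If the certificate is the occupation measure, it determines the expected number of flips as a quotient of two linear recurrence sequences. Such a quotient cannot grow like $\log N$. For *universally terminating* loops, which terminate almost surely from every state, no other certificate exists. This gives a linear lower bound.

**Unreachable States Help.** In general, $(\dagger)$ has further solutions, with extra mass circulating among unreachable states. This looks useless, because every certificate is still exact on the reachable states. We show that it removes the lower bound completely.

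The idea is to build a circuit that contains all conceivable gates of a few simple kinds, each carrying its nominal flow of probability. This flow is rational. The sampler uses an arithmetically complicated subset of the gates, and a reversible computation decides which gate follows which. A permutation preserves a constant measure whatever it computes, so the invariant does not see the arithmetic. The unused gates are fed by code that is never executed.

| Certifiable dice rollers | Coins | Lower bound on flips | Upper bound on flips |
|---|---|---|---|
| Universally terminating | state-dependent bias | $\Omega(N)$ | $(N+1)/2$ |
| Universally terminating | fair | $\Omega(N)$ | $(N^2-1)/3$ |
| Piecewise polynomial occupation measure (Proposition 1) | fair | $\Omega(N^2)$ | $(N^2-1)/3$ |
| All | fair | Knuth–Yao optimum | Knuth–Yao optimum |

*Table 1. Expected numbers of flips. The $\Omega$-bounds hold for infinitely many $N$. The upper bounds hold for all $N$ and use the prior $N2^{-N}$.*

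**Contributions.**

1. We prove the linear lower bound for universally terminating loops, for every rational prior of full support and with arbitrary arithmetic in the loop body (Theorem 1).
2. Our main result compiles every logarithmic-space sampler tree of polynomial width, for Presburger-definable weights, into a certifiable loop that flips the same coins (Theorem 2). This covers the FDR and entropy-optimal loaded dice with symbolic weights. Removing the width restriction would collapse two complexity classes (Proposition 2).
3. As a second use of unreachable mass, we give a certifiable loop whose expected runtime is uncomputable and whose termination cannot be proved on any decidable inductive set of states (Theorem 3).

**Outline.** Section 2 fixes the setting, and Section 3 develops a convenient way to write certifiable loops. Section 4 proves the lower bound, and Section 5 the compilation theorem. Section 6 treats termination proofs. Sections 7 and 8 discuss related work and conclude. The two propositions are proved in the appendix.

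## 2 Preliminaries

### 2.1 Certificates

States are vectors $s\in\mathbb N^d$, and $|s|$ is the sum of the entries. A measure $I$ has mass $|I|=\sum_s I(s)$ and GF $\sum_s I(s)\mathbf X^s$. We call $I$ *rational* if its GF is rational. Priors have finite mass and need not be normalized.

For a pGCL loop $L=\mathtt{while}(\varphi)\{C\}$ with loop-free body, let $T(I)$ be the result of running $C$ on $[\varphi]\cdot I$. The occupation measure for a prior $g$ is $\mathrm{OM}=\sum_{n\ge0}T^n(g)$. Its mass is the expected runtime. An *invariant* is a nonnegative solution of $(\dagger)$.

**Definition 1 (Certificate).** A *certificate* for $L$ and $g$ is a rational invariant of finite mass.

Since $|T(I)|=|[\varphi]\cdot I|$, certificates are exactly the rational measures that satisfy the premises of the proof rule in [1, Theorem 6]. That rule concludes that the output measure is $[\neg\varphi]\cdot I$.

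**Lemma 1.** *A certificate agrees with $\mathrm{OM}$ on every state from which $L$ terminates with positive probability. In particular, it agrees with $\mathrm{OM}$ on all reachable states, and everywhere if $L$ is universally terminating.*

*Proof.* The measure $H=I-\mathrm{OM}\ge0$ has finite mass and satisfies $T(H)=H$. For every $n$,

$$|H|=|T^n(H)|=\sum_s H(s)\Pr\nolimits_s[\text{at least } n \text{ iterations}].$$

Hence states with $H(s)>0$ terminate with probability $0$. Reachable states terminate almost surely because $|\mathrm{OM}|<\infty$. ∎

For universally terminating loops, Yang et al. [6] prove the same uniqueness for signed, absolutely summable solutions.

### 2.2 Coin Loops

A *coin loop* is a loop as above with read-only input variables and an output variable $c$. All non-input variables have fixed initial values. Each iteration makes at most one binary random choice, a *flip*, whose bias may depend on the state. We require that the *flip states*, from which the next iteration makes a flip, are described by comparisons of variables with constants, for example by a program counter. Arithmetic and guards are otherwise arbitrary.

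A *fair counter loop* is a coin loop with guard $pc<n$ whose body is built from `v += 1`, `v--`, `v += u`, tests `v < n` and fair choice. These loops lie in the synthesis fragment of [1], which is based on ReDiP [3]. As in the examples there, we treat increments and choices as primitives.

A *dice roller* is a coin loop that, on every input $N\ge1$, terminates almost surely with $c$ uniform on $\{0,\dots,N-1\}$. We write $b(N)$ for its expected number of flips.

## 3 Presburger Programs

From now on, *definable* means definable in Presburger arithmetic. Definable functions are piecewise affine, and hence linearly bounded.

**Definition 2 (Semilinear Measure).** A function $I\colon\mathbb N^d\to[0,\infty]$ is *semilinear* if there is a definable set $R\subseteq\mathbb N^d\times\mathbb N\times\mathbb N^{d'}$ with

$$I(s)=\sum_{(e,z)\,:\,(s,e,z)\in R}2^{-e}.$$

If $f$ is a definable $\mathbb N$-valued function, then $f$ and $2^{-f}$ are semilinear. The class is closed under sums and products. For a definable relation $Q$, it is also closed under passing from $I$ to $t\mapsto\sum_{(s,t)\in Q}I(s)$: move $s$ into the auxiliary tuple $z$.

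**Lemma 2.** *A semilinear measure $I$ of finite mass is rational, and $\sum_s|s|\,I(s)<\infty$.*

*Proof.* A definable set is a finite disjoint union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_m$ with linearly independent periods $v_1,\dots,v_m$ [9, 10]. Apply this to $R$ and write $v_i=(s_i,e_i,z_i)$. Each part contributes

$$\frac{2^{-e_0}\mathbf X^{s_0}}{\prod_{i=1}^m\bigl(1-2^{-e_i}\mathbf X^{s_i}\bigr)}$$

to the GF. Finite mass forces $e_i\ge1$ for $i\ge1$. Both claims follow. ∎

Nonnegativity and finite mass can be read off this form, so the certificates below need no positivity test.

**Definition 3 (Presburger Program).** A *Presburger program* has states $(x,y)$, where $x$ is the input. It consists of disjoint definable sets of halting states and flip states, and definable maps $F_0,F_1$ that preserve $x$ and agree outside the flip states. It starts in $(x,0)$. From a non-halting state $s$ it moves to $F_\beta(s)$, where $\beta$ is a fair flip if $s$ is a flip state.

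Invariants are again defined by $(\dagger)$. In our descriptions we omit the initial step to the stated start state. All states that we do not list are halting and have measure zero.

**Lemma 3.** *Every Presburger program $\Pi$ is simulated by a fair counter loop $L$ with the same flips and output, using $O(1+|s|)$ iterations for the step from $s$. If $\Pi$ has a semilinear invariant of finite mass, then $L$ has a semilinear certificate for the same prior. If $\Pi$ is universally terminating, so is $L$.*

*Proof.* By quantifier elimination, a step requires only linear forms, comparisons, subtraction, and division with remainder by constants. Linear forms are computed in scratch variables by `v += u` and `v += 1`. The other operations, and the clearing of a variable, repeat a fixed list of increments and decrements while some variable is counted down.

So a step is a flow chart whose only cycles are single terminating instructions of this kind. The chart flips a coin exactly when $s$ is a flip state, and it ends by clearing its scratch variables. A program counter turns the chart into one loop $L$. The counter's value is known in each branch, so increments and decrements suffice to update it. A pass through the chart ends wherever it is started, which gives the last claim.

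Let $(s,t)\in Q_\beta$ if $L$ visits $t$ while simulating the step from $s$ with coin outcome $\beta$. We include the entry state of this step and exclude that of the next. For halting $s$ we include the exit state. The relation $Q_\beta$ is definable, since $t$ arises from $s$ by boundedly many affine updates and repeated translations. No state is visited twice within a step.

If $I$ is an invariant of $\Pi$, then

$$I'(t)=\tfrac12\sum_{\beta\in\{0,1\}}\ \sum_{(s,t)\in Q_\beta}I(s)$$

is an invariant of $L$. At entry states, $(\dagger)$ is the equation for $I$. At all other states, it holds separately for the contribution of each $s$. If $I$ is semilinear of finite mass, then $I'$ is semilinear of mass $O\bigl(\sum_s(1+|s|)I(s)\bigr)<\infty$. Lemma 2 applies. ∎

**Example 1 (The Slow Die).** The following program rolls an $M$-sided die by repeated games of gambler's ruin. Its states are the pairs $(l,y)\neq(1,0)$ with $1\le l\le M$ and $0\le y\le l$. It starts in $(M,1)$.

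- If $0<y<l$, it changes $y$ by $\pm1$ according to a fair flip.
- If $y=0$, it moves to $(l-1,1)$.
- If $y=l$, it outputs $l-1$.

If mass $M$ enters at $(M,1)$, an invariant is

$$W(l,y)=\begin{cases}2(l-y)&0<y<l,\\ l-1&y=0,\\ 1&y=l.\end{cases}$$

To check this, note that $(l,1)$ receives mass $l$ from outside its game. This settles $l=1$. For $l\ge2$, the function $2(l-y)$ is linear, vanishes at $y=l$, and at $y=0$ equals twice the outside inflow. So the equations for $0<y<l$ hold. The endpoints $y=0$ and $y=l$ receive half of $2(l-1)$ and half of $2$, respectively.

Each output thus receives mass $1$. The program is universally terminating, and its expected number of flips is $\frac1M\sum_{l}l(l-1)=(M^2-1)/3$. Take $M=N$ and multiply $W$ by $2^{-N}$. Lemma 3 then gives a universally terminating dice roller with a certificate for the prior $N2^{-N}$.

## 4 The Cost of Universal Termination

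**Theorem 1 (Linear Lower Bound).** *Let $g$ be a rational prior on the inputs $N\ge1$ with $g(N)>0$ for all of them. Suppose that a dice roller has a rational occupation measure of finite mass for $g$. This holds in particular if it is universally terminating and has a certificate for $g$.*

*Then there are $\gamma>0$ and $m\in\mathbb N$ such that, for all large $n$, some $N\in[n,n+m)$ satisfies $b(N)\ge\gamma N$.*

*Proof.* The special case follows from Lemma 1. We first show that $h(N)=g(N)b(N)$ has a rational GF.

Restricting $\mathrm{OM}$ to the flip states preserves rationality [1, 3]. Write $U$ for the indeterminate of $N$, and replace all other indeterminates by $Y$. We obtain a series $F(U,Y)=P/Q$, where we may assume that $Y-1$ does not divide both polynomials $P$ and $Q$. As $F$ has finite mass, we may set $Y=1$ in $QF=P$ and get

$$Q(U,1)\,F(U,1)=P(U,1).$$

The polynomial $Q(U,1)$ is nonzero, since otherwise $P(U,1)$ would vanish too. Hence $F(U,1)=\sum_Nh(N)U^N$ is rational.

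Next, $b(N)\ge\log_2N$. Indeed, the flip sequences of terminating runs form a binary prefix code and determine the output. Their expected length is therefore at least the entropy of the output.

Now let $u$ be any sequence whose GF is rational and not a polynomial. For every sufficiently large fixed $m$, there are $a\in\mathbb N$ and $\rho>0$ with

$$\max_{0\le i<m}|u(n+i)|=\Theta(n^a\rho^n).$$

This is because the vector $(u(n),\dots,u(n+m-1))$ eventually evolves by a fixed matrix. In a Jordan basis, each of its coordinates is a polynomial in $n$ times the $n$-th power of one eigenvalue, and all norms are equivalent.

Choose one $m$ for both $g$ and $h$. Their window maxima satisfy $G(n)=\Theta(n^a\rho^n)$ and $H(n)=\Theta(n^{a'}\rho'^{\,n})$. Since $H(n)\ge G(n)\log_2n$, either $\rho'>\rho$, or $\rho'=\rho$ and $a'\ge a+1$. In both cases $H(n)/G(n)=\Omega(n)$. For the $N\in[n,n+m)$ at which $H(n)$ is attained, we get $b(N)\ge H(n)/G(n)=\Omega(N)$. ∎

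So no dice roller that implements the FDR has a rational occupation measure of finite mass for such a prior. The bound cannot be improved for coin loops in general.

**Example 2.** Start with $c=0$. In each iteration, stop with probability $1/\max(1,N-c)$ and otherwise increment $c$. This dice roller is universally terminating and makes $(N+1)/2$ flips on average. For the prior $N2^{-N}$ and $c<N$, its occupation measure is $(N-c)2^{-N}$ on running states and $2^{-N}$ on exit states. It is rational by Lemma 2.

With fair coins, Example 1 is optimal among dice rollers whose occupation measure has the same shape. We prove this in Appendix A.

**Proposition 1.** *Consider a dice roller with fair coins and the prior $N^j2^{-N}$ on $N\geq 1$, where $j\in\mathbb N$. Suppose that its occupation measure has finite mass and equals $2^{-N}J$, where $J$ is a polynomial on each part of a finite definable partition of the states. Then $b(N)\ge\gamma N^2$ for some $\gamma>0$ and infinitely many $N$.*

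## 5 Certifying Entropy-Optimal Samplers

### 5.1 The Compilation Theorem

A *definable family of distributions* consists of a definable set of inputs $x$ and definable functions $w(x,c)\in\mathbb N$ and $Z(x)\ge1$ with $\sum_cw(x,c)=Z(x)$. It describes the distributions $\mu_x(c)=w(x,c)/Z(x)$. Examples are the $N$-sided die, the coin of bias $a/(a+b)$, and the loaded die with a fixed number of sides whose integer weights are inputs.

Following Knuth and Yao [5], we describe a sampler for $\mu_x$ by a possibly infinite binary tree with outputs at its leaves. The sampler descends from the root by fair flips and returns $c$ with probability $\mu_x(c)$.

**Definition 4 (Narrow Sampler).** A family of such trees is *narrow* if:

1. The nodes of each level carry distinct numbers bounded by a fixed polynomial in $|x|$.
2. Given $x,k,j$, an algorithm using space $O(\log(|x|+k+2))$ decides whether level $k$ has a node $j$. If so, it returns the node's output or the numbers of its two children.

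**Theorem 2 (Compilation).** *For every narrow sampler of a definable family of distributions, there is a fair counter loop $L$ with the following properties.*

1. *On every input $x$ and every sequence of coin outcomes, $L$ makes the same flips and returns the same output as the sampler. A terminating run with $k$ flips takes time polynomial in $|x|+k$.*
2. *$L$ has a semilinear certificate for the prior $Z(x)\,2^{-|x|}$.*

The input is read-only and the prior has full support. So this one certificate determines the output distribution of $L$ on every input.

**Corollary 1.** *Every definable family is sampled by a fair counter loop that has a certificate for the prior $Z(x)2^{-|x|}$ and that attains, on every input, the minimum expected number of fair flips over all samplers. For the die, the loop can be chosen to behave exactly like the FDR for all $N\ge2$.*

*Proof.* The optimal tree of [5] has one leaf with output $c$ on level $k$ if the $k$-th binary digit of $\mu_x(c)$ is $1$, and none otherwise. Its number of inner nodes on level $k$ is

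$$\sum_c\frac{2^kw(x,c)\bmod Z(x)}{Z(x)}\;\le\; Z(x).$$

Number the leaves of each level first, in order of output, and give the $i$-th inner node the children $2i$ and $2i+1$. All of this is computed in logarithmic space by repeated doubling modulo $Z(x)$. So the tree is narrow. For the die with $N\ge2$, it is the tree of the FDR. ∎

By Theorem 1 and Lemma 1, the certificate of this dice roller must put mass on unreachable states that never terminate. Sections 5.2–5.5 prove Theorem 2.

### 5.2 Reversible Switches

We first show how to run a logarithmic-space computation without disturbing a constant measure. The proof uses the Euler tour technique of Sipser [12] and of Lange, McKenzie and Tapp [13].

**Lemma 4 (Switch).** *Let $(A_p)$ be a definable family of finite sets, indexed by tuples $p$. Let $\pi_p$ be an involution of $A_p$ such that $(p,\alpha)\mapsto\pi_p(\alpha)$ is computable in space $O(\log(|p|+2))$.*

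*Then there are definable families of finite sets $V_p\supseteq A_p$ and of permutations $\sigma_p$ of $V_p$ with the following property. For every $\alpha\in A_p$, the first element of $\sigma_p(\alpha),\sigma_p^2(\alpha),\dots$ that lies in $A_p$ is $\pi_p(\alpha)$. The size of $V_p$ is polynomial in $|p|$.*

*Proof.* Logarithmic space can be simulated with finitely many linearly bounded counters [11]. So there is a deterministic counter machine, with read access to $p$ and counters bounded by some $B=\Gamma(|p|+1)$ with $\Gamma$ constant, that transforms $\alpha$ into the lexicographic minimum of $\alpha$ and $\pi_p(\alpha)$. We may assume that it has one final location, clears all other counters before halting, and has no instruction leading to its initial location.

Consider the graph of *all* configurations with counters in $[0,B]$. Each configuration is joined to its successor, if that exists and is within the bounds. Let $V_p$ be the set of half-edges. Order the half-edges at each vertex cyclically, using the lexicographic order. The map $\sigma_p$ first passes to the opposite half of the same edge, and then to the next half-edge at that vertex. This is a definable permutation.

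The start configuration of $\alpha\in A_p$ has exactly one half-edge, which we identify with $\alpha$. Every configuration has at most one successor, so the component of a halting configuration is a tree. On a tree, $\sigma_p$ runs through all half-edges in a single cycle. Two start configurations lie in the same tree exactly when they produce the same result. Hence the cycle through $\alpha$ meets $A_p$ precisely in $\{\alpha,\pi_p(\alpha)\}$. ∎

### 5.3 Gates and Ports

We suppress $x$ in the notation. Let $M=\Gamma(|x|+1)$, where the integer constant $\Gamma\ge10$ is so large that $M$ exceeds $Z$ and every $c$ with $w(c)>0$. Choose a constant $K\ge1$ such that all node numbers are below $M^{K-1}$.

A *long number* is an integer in $[0,M^K)$, stored as $K$ digits in base $M$. Addition and comparison of long numbers are definable, by a case distinction on the carries. The value of a long number is a semilinear function, since it is a sum of products of digits and powers of $M$.

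A *label* is a pair $\ell=(k,r)$ of a level $k\in\mathbb N$ and a long number $r$. Its *value* is $\mathrm{val}(\ell)=r2^{-k}$. A *gate* has labelled input and output *ports*. We include the following gates for *all* $k\in\mathbb N$ and *all* long numbers $r,a$ for which the displayed labels exist.

| Gate | Input labels | Output labels |
|---|---|---|
| $\mathsf{Source}$ | none | $(0,Z)$ |
| $\mathsf{Flip}(k,a)$ | $(k,Z)$ | $(k+1,Z)$, $(k+1,Z)$ |
| $\mathsf{Add}(k,r,a)$ | $(k,r)$, $(k,Z)$ | $(k,r+Z)$ |
| $\mathsf{Halve}(k,r,a)$ | $(k+1,2r)$ | $(k,r)$ |
| $\mathsf{Sink}(c)$, for $w(c)>0$ | $(0,w(c))$ | none |

There are ten kinds of ports. A port is determined by the level of its label and a *code* of $2K+1$ digits. The code lists the kind of the port and the gate's parameters other than $k$, padded with zeros. The sets $A_\ell$ of ports with label $\ell$ form a definable family of finite sets, indexed by $(x,\ell)$.

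For each $x$, the total value of all ports is finite. Each $\mathsf{Flip}$, $\mathsf{Add}$ and $\mathsf{Halve}$ gate has equal input and output value, and $\sum_cw(c)=Z$. Therefore

$$\sum_{\text{input ports }\alpha}\mathrm{val}(\alpha)\;=\sum_{\text{output ports }\alpha}\mathrm{val}(\alpha). \tag{1}$$

### 5.4 Wiring the Sampler

A *wire* joins an output port to an input port with the same label. We choose wires so that a run first descends the tree. It then follows a *return line*, which merges all leaves with the same output.

**Return Lines.** Fix $c$ with $w(c)>0$. Let $m_k$ be the number of leaves with output $c$ on level $k$, and put

$$r_k=2^kZ\sum_{i>k}m_i2^{-i}.$$

Since the tree samples $\mu_x$, we have

$$r_0+m_0Z=w(c),\qquad r_k+m_kZ=2r_{k-1}\quad(k\ge1). \tag{2}$$

By induction, every $r_k$ is a nonnegative integer. Moreover, $r_k+m_kZ$ is at most $2^kZ$ times the probability of reaching level $k$. This equals $Z$ times the number of nodes on that level, so $r_k+m_kZ<M^K$.

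Let $B_k$ be the sequence of gates

$$\mathsf{Halve}(k,r_k,c),\ \mathsf{Add}(k,r_k,c),\ \mathsf{Add}(k,r_k+Z,c),\ \dots,\ \mathsf{Add}(k,r_k+(m_k-1)Z,c),$$

which contains $m_k$ gates of kind $\mathsf{Add}$. The return line of $c$ is

$$\dots,\ B_2,\ B_1,\ B_0,\ \mathsf{Sink}(c).$$

Wire the output of each gate on the line to the first input of the next gate. Within a block, the labels match by construction. The last output of $B_k$ has label $(k,r_k+m_kZ)$, so by (2) it also matches the next input.

**The Tree.** Associate with each node on level $k$ an output port with label $(k,Z)$. For the root, take the output of $\mathsf{Source}$. For child $\beta\in\{0,1\}$ of node $j'$ on level $k-1$, take output $\beta$ of $\mathsf{Flip}(k-1,j')$. Wire this port as follows.

- If the node is an inner node with number $j$, wire it to the input of $\mathsf{Flip}(k,j)$.
- If the node is the $i$-th leaf with output $c$ on its level, counting from $0$, wire it to the second input of $\mathsf{Add}(k,r_k+iZ,c)$.

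Every port lies on at most one wire. Let $\pi_\ell$ be the involution of $A_\ell$ that exchanges the two ends of each wire and fixes all other ports.

This involution is computable in space $O(\log(|x|+k+2))$. Scanning a level finds parents, ranks of leaves and the numbers $m_k$. The recurrence (2) then gives $r_k$. Lemma 4 thus provides switches $(V_\ell,\sigma_\ell)$.

### 5.5 The Program and Its Invariant

Let $d=3K+1$. We define a Presburger program $\Pi$. Its states are:

- the pairs $(\ell,v)$ with $v\in V_\ell$, where we write $\mathrm{pre}(\alpha)$ for $(\ell,\alpha)$ if $\alpha\in A_\ell$;
- a state $\mathrm{post}(\alpha)$ for each port $\alpha$;
- states $\mathrm{halt}(c)$ and $\mathrm{hub}(k)$, and the states of the dice in rule 4 below.

The program starts in $\mathrm{pre}(\alpha)$ for the output $\alpha$ of $\mathsf{Source}$, and moves as follows.

1. From $(\ell,v)$, go to $\mathrm{post}(\sigma_\ell(v))$ if $\sigma_\ell(v)\in A_\ell$. Otherwise go to $(\ell,\sigma_\ell(v))$.
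2. From $\mathrm{post}(\alpha)$ with $\alpha$ an input port, go to $\mathrm{pre}(\alpha')$, where $\alpha'$ is the output of the same gate. At a $\mathsf{Flip}$ gate, choose the output by a fair flip. At $\mathsf{Sink}(c)$, go to $\mathrm{halt}(c)$ and output $c$.
3. From $\mathrm{post}(\alpha)$ with $\alpha$ an output port, go to $\mathrm{hub}(0)$.
4. From $\mathrm{hub}(k)$, flip a coin. On heads, go to $\mathrm{hub}(k+1)$. On tails, generate $d$ digits with the $M$-sided slow die. If the first $2K+1$ digits are the code of an input port $\alpha$ with label $(k,r)$, and the last $K$ digits form a number below $r$, go to $\mathrm{pre}(\alpha)$. Otherwise go to $\mathrm{hub}(0)$.

*Proof of Theorem 2.* We apply Lemma 3 to $\Pi$.

*Behaviour.* By Lemma 4, rule 1 leads deterministically from $\mathrm{pre}(\alpha)$ to $\mathrm{post}(\pi_\ell(\alpha))$. The outputs of $\mathsf{Source}$, of the $\mathsf{Flip}$ gates of inner nodes, and of the gates on return lines are all wired. So a run follows the wires and never uses rule 3 or 4.

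The run descends the tree with one flip per level. From a leaf with output $c$, it follows a finite part of the return line to $\mathsf{Sink}(c)$, without further flips. For a leaf on level $k$, the number of gates, the sizes of the switches and the values of all variables are polynomial in $|x|+k$. This proves claim 1.

*Invariant.* Let $I$ be $2^{-|x|}$ times the following function.

| State | Value |
|---|---|
| $(\ell,v)$, and $\mathrm{post}(\alpha)$ with $\alpha\in A_\ell$ | $\mathrm{val}(\ell)$ |
| $\mathrm{halt}(c)$ | $w(c)$ |
| $\mathrm{hub}(k)$ | $2^{1-k}M^d$ |
| state $(l,y)$ of die $i\in\{1,\dots,d\}$, for each $k$ and each outcome of the earlier dice | $2^{-k}M^{d-i}\,W(l,y)$ |

We verify $(\dagger)$ at each state. We drop the common factor $2^{-|x|}$, so the prior supplies mass $Z$.

- *Switches.* Each $v\in V_\ell$ has exactly one preimage under $\sigma_\ell$. So $(\ell,v)$ for $v\notin A_\ell$, and $\mathrm{post}(v)$ for $v\in A_\ell$, each receive $\mathrm{val}(\ell)$.
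- *Gates.* For an output port $\alpha$, the state $\mathrm{pre}(\alpha)$ receives $\mathrm{val}(\alpha)$ from the inputs of its gate, or from the prior in the case of $\mathsf{Source}$. The state $\mathrm{halt}(c)$ receives $w(c)$.
- *Dice.* The state $\mathrm{hub}(k)$ sends $2^{-k}M^d$ to $\mathrm{hub}(k+1)$ and the same amount to the first die. By Example 1, the equations inside the dice hold, and each tuple of $d$ digits comes out with mass $2^{-k}$.
- *Input ports.* An input port $\alpha$ with label $(k,r)$ is selected by exactly $r$ tuples. So $\mathrm{pre}(\alpha)$ receives $r2^{-k}=\mathrm{val}(\alpha)$.
- *The hub.* The dice emit total mass $\sum_k2^{-k}M^d=2M^d$. The state $\mathrm{hub}(0)$ receives the part that selects no port, together with the mass from rule 3. By (1), this is

$$2M^d-\sum_{\text{input ports }\alpha}\mathrm{val}(\alpha)+\sum_{\text{output ports }\alpha}\mathrm{val}(\alpha)\;=\;2M^d.$$

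Hence $I$ is an invariant. It is semilinear by the closure properties in Section 3. The states with input $x$ and level $k$ have total mass at most $\mathrm{poly}(|x|+k)\,2^{-|x|-k}$, so $|I|<\infty$. Lemma 3 gives claim 2. ∎

**Remark 1 (What Is Certified).** The verification of $(\dagger)$ never used the wiring. The certificate proves that the compiled loop has the right output distribution. It does not verify the original program text: agreement with the given sampler comes from claim 1. The construction saves random bits only, and its running time is polynomial in $N$ rather than in $\log N$.

One may ask whether bounded space alone, without bounded tree width, would suffice. Appendix B shows that this would imply the linear-space analogue of $\mathsf{PL}=\mathsf{NL}$.

**Proposition 2.** *Consider the dice rollers that are fair counter loops and whose variables stay $O(N)$. Suppose each of them can be replaced by a fair counter loop that makes the same flips on every run and has a certificate with coefficients in $\mathbb Q$ for the prior $N2^{-N}$. Then every language accepted with unbounded error by a probabilistic Turing machine in space $O(n)$ and time $2^{O(n)}$ lies in $\mathsf{NSPACE}(n)$.*

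## 6 Termination Without a Decidable Invariant Set

A certificate also proves that the expected runtime is finite. Ranking supermartingales prove the same for all states of an *inductive set*, meaning a set that contains the initial state and is closed under transitions. A certificate need not separate the terminating states from the others, and this makes it more powerful on some loops.

**Theorem 3.** *There is a fair counter loop with a certificate for a point prior such that:*

1. *every decidable inductive set contains a state from which the loop never terminates, and*
2. *the expected runtime is an uncomputable real number.*

*Proof.* Take a deterministic counter machine for which halting from a given configuration is undecidable [16]. Arrange that every halting run ends in the same configuration $o$, with all counters zero. Call two configurations *neighbours* if one is the successor of the other. The connected component of $o$ consists of the configurations that eventually halt.

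Let $\|s\|$ be the sum of the counters of $s$. It differs by at most one between neighbours. Choose $\Delta$ such that each configuration has at most $2^\Delta$ neighbours.

We run a Metropolis walk [15] on this graph, written as a Presburger program. In a round from $s$, use $\Delta$ flips to choose $i$, and then flip one more coin. Move to the $i$-th neighbour $s'$ if it exists and either $\|s'\|\le\|s\|$ or the last coin shows heads. Otherwise stay at $s$. The measure $2^{-\|s\|}$ satisfies detailed balance and is therefore stationary.

Redirect each round that ends at $o$ to a new state $\star$. There a fair flip decides between halting and starting a round from $o$. The program starts in $\star$ with mass $1$.

An invariant assigns $2$ to $\star$, assigns $1$ to the halting state, and assigns $2^{-\|s\|-j}$ to each state $j$ flips into a round from $s$. It is semilinear and has finite mass. Lemma 3 yields a loop with a semilinear certificate $I$.

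The state that begins a round from $s$ is reachable if $s$ eventually halts. Otherwise the loop never terminates from it. A decidable inductive set without nonterminating states would thus decide the halting problem. This proves claim 1.

By Lemma 1, the expected runtime is the sum of $I$ over the reachable states. These states can be enumerated, and $I$ has computable rational values. If the sum were computable, we could decide reachability of any $t$ with $I(t)>0$ by enumerating until the missing mass is below $I(t)$. This would again decide the halting problem. ∎

## 7 Related Work

**Occupation Invariants.** Reasoning with expected visits goes back to Sharir, Pnueli and Hart [2]. The rational certificates studied here, and the FDR analysis for each fixed $N$, are due to Haase et al. [1].

Yang et al. [6] replace the positivity check by a decidable convergence test for signed solutions. They also exhibit a loop with a signed rational fixed point but no nonnegative one. So it was known that fixed points other than the least can help for a particular loop. Our separation is quantitative and ranges over all dice rollers. By their uniqueness theorem, Theorem 1 also applies to their rule on universally terminating loops.

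Ma et al. [7] certify rational *loop kernels*, which describe all inputs at once. They observe that a fixed-prior certificate may carry spurious mass on unreachable states, and their universal certificate excludes such mass. Our results show what this mass can achieve. Rational kernels cannot describe dice rollers, because $\sum_NU^N/N$ is not rational. The prior $N2^{-N}$ cancels the denominator, so the dependence on the prior in [1] is essential here.

**Samplers and Their Verification.** Sampler trees and their optimality theory are due to Knuth and Yao [5]. Zilken et al. [8] verify the FDR for all $N$ with distributional invariants. These are sets of distributions, handled by a Hoare-style proof, whereas a certificate is one rational function. Draper and Saad [19] study lower bounds relating the entropy use of a sampler to its memory. We are not aware of earlier bounds on the random bits needed by samplers with rational invariants.

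**Reversibility and Uncomputability.** Lemma 4 adapts the reversible simulation of [12, 13]. Following a permutation until it returns to a distinguished set, while unused elements close up into cycles, is also the idea of the Garsia–Milne involution principle [14]. The new step is to combine such switches with a complete family of gates, so that the occupation equation has a rational solution. Expected values of general probabilistic programs are known to be uncomputable [20]. Theorem 3 shows this for the runtime of a loop that has a certificate.

## 8 Conclusion

We determined how far the Fast Dice Roller case study of [1] can be extended. One rational invariant can certify an entropy-optimal dice roller for all $N$. However, every certifiable dice roller with $o(N)$ expected flips needs invariant mass on unreachable, nonterminating states. A search restricted to occupation measures therefore misses all of them.

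One gap in Table 1 remains. For universally terminating loops with fair coins, we proved a linear lower bound and a quadratic upper bound, and we closed the gap only for piecewise polynomial occupation measures. It would also be useful to know whether the overhead of Theorem 2 can be made small enough for template-based synthesis.

## A Proof of Proposition 1

Partition the flip states into finitely many sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_e$ with linearly independent periods, such that $J$ is a polynomial $P$ in the $e$ coordinates of each part. Discard the parts with $P=0$. Write $\delta$ for the degree of $P$.

Since the mass is finite, every period increases $N$. So a part has $O(n^e)$ states with $N\le n$, and $J=O(n^\delta)$ on them. The leading form of $P$ is nonzero and is nonnegative on the positive orthant. By Riemann sums, the total of $J$ over these states is $\Theta(n^{e+\delta})$.

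If some part has $e+\delta\ge j+3$, then $\sum_{N\le n}N^jb(N)=\Omega(n^{j+3})$, and the claim follows. Suppose for a contradiction that $e+\delta\le j+2$ for all parts.

Let $f=J/N^j$. This is the expected number of visits to a state on input $N$. Choose $\Gamma\ge1$ such that $f\le\Gamma/N$ on all parts with $\delta<j$. Call a flip state *critical* if

$$\Gamma/N<f\le2\Gamma/N.$$

The start state has $f\ge1$, and every exit state has $f\le1/N$. Along a deterministic step, $f$ does not decrease. Along a flip, it decreases by at most a factor of two. So for $N>\Gamma$, every terminating run visits a critical state. Hence there are at least $N/(2\Gamma)$ critical states for input $N$, and $\Omega(n^2)$ critical states with $N\in[n/2,n]$.

Critical states lie in parts with $\delta\ge j$, and thus $e\le2$. The parts with $e\le1$ contribute only $O(n)$ states. In a part with $e=2$ we have $\delta=j$. A critical state with coordinates $z$ and $N\in[n/2,n]$ satisfies $P(z)=O(n^{j-1})$, so the leading form of $P$ is $O(1/n)$ at $z/n$. The points $z/n$ lie in a fixed compact set, and the zero set of the leading form is closed and has measure zero. So there are only $o(n^2)$ such states, a contradiction. ∎

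## B Proof of Proposition 2

Encode the input word as a number $N$ in binary. The machine then uses space $O(\log N)$, and by padding we may assume that it makes exactly $t=N^a$ flips for a constant $a$. Its acceptance probability $p(N)$ is a multiple of $2^{-t}$. The word is in the language exactly when $p(N)>1/2$.

Consider the dice roller that simulates this machine, flips one extra coin if it accepts, and then runs the slow die. It can be written as a fair counter loop whose variables stay $O(N)$ [11]. Its expected number of flips is

$$b(N)=t+p(N)+(N^2-1)/3.$$

The second moment of the number of flips is polynomial in $N$, since the slow die plays at most $N$ games of gambler's ruin on intervals of length at most $N$.

Let $I$ be the certificate of the replacement loop. Identifying all indeterminates gives a univariate rational series with summable coefficients. So the states with $|s|>R$ have total mass $O(\kappa^R)$ for some $\kappa<1$. On input $N$, the probability of ever visiting such a state is therefore $O(2^N\kappa^R)$.

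Let $S$ be the set of flip states that are reachable on input $N$ through states of size at most $R$, and put

$$\tilde b(N)=\frac{2^N}{N}\sum_{s\in S}I(s).$$

By Lemma 1, this is the expected number of visits to $S$, so $\tilde b(N)\le b(N)$. The difference comes only from runs that exceed size $R$. By the Cauchy–Schwarz inequality, it is less than $2^{-t}$ for a suitable polynomial $R=R(N)$. Hence the word is in the language exactly when

$$\tilde b(N)>t+\tfrac12+(N^2-1)/3.$$

Membership in $S$ is decidable in nondeterministic space $O(\log N)$. So is nonmembership, by the Immerman–Szelepcsényi theorem [18].

Write the GF of $I$ as $P/(1-Q)$ with polynomials over $\mathbb Q$ and $Q(0)=0$. By the multinomial theorem, each $I(s)$ with $|s|\le R$ is a sum of polynomially many products, each with polynomially many rational factors of $O(\log N)$ bits. Iterated sums and products of integers are computable in logarithmic space [17]. Composing these procedures decides the displayed inequality in nondeterministic space $O(\log N)$, which is linear in the length of the word. ∎
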